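# The 3/4 Scaling Law as the Threshold Between Robust and Fine-Tuned Optimal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unit Gaussian noise, the optimal input on an interval of length $L$ uses $K\asymp L^{4/3}$ symbols, so its capacity is $I=\frac34\log K+O(1)$. We ask what happens when the symbols are placed by hand and only their probabilities are optimized. Call a finite alphabet *full* if its optimal input uses every symbol, and let its *tolerance* be how far the symbols may be moved without losing this property. For the scalar Gaussian channel, we prove that the same exponent marks a transition in the tolerance. For large $L$, full alphabets in $[0,L]$ with up to $cL^{4/3}$ symbols can have tolerance at least $L^{-2}$. Between $CL^{4/3}$ and $cL^2$ symbols they still exist, but the best tolerance is $\exp(-\Theta(K^2/L^2))$. Here $c$ and $C$ are absolute constants. Thus $3/4$ is the smallest slope of $I$ against $\log K$ that optimal codes for this channel can reach with polynomial tolerance.

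## 1 Introduction

A transmitter with a fixed set of signal levels need not use them all. When levels are close compared with the noise, the most informative input often gives some of them probability zero. An extreme case is a whole interval $[0,L]$ observed in unit Gaussian noise, of which only finitely many points are used [1]. Abbott and Machta [2] predicted that their number grows as $L^{4/3}$, with a density rising as the cube root of the distance from the ends. In terms of the capacity, their law reads
$$I\sim\zeta\log K,\qquad \zeta=3/4. \tag{1}$$

This form of the law makes no reference to an interval, so one may ask what it says about other alphabets. Could well-placed levels, far more numerous than (1) suggests, all be worth using? If so, how accurately would they have to be placed?

Throughout, the channel is $y=\theta+\xi$ with $\xi$ standard normal. An *alphabet* is a set $\Theta$ of $K$ real numbers, and $I$ is its capacity in nats. The optimal prior is unique, and we call $\Theta$ *full* if this prior gives every symbol positive weight. The *tolerance* $r(\Theta)$ of a full alphabet is the supremum of those $r$ for which moving each symbol by at most $r$ always gives a full alphabet of $K$ distinct symbols. The weights are re-optimized after the move.

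**Theorem.** *There are absolute constants $c,C,L_0>0$ with the following properties.*

*(a) If $L\ge L_0$ and $1\le K\le cL^{4/3}$, some full alphabet of $K$ symbols in $[0,L]$ has $r\ge L^{-2}$.*

*(b) Every full alphabet has $K\le Ce^{2I}$. If $K\ge Ce^{4I/3}$, then $r\le\exp(-cK^2e^{-2I})$.*

*(c) If $L\ge L_0$ and $L^{4/3}\le K\le cL^2$, some full alphabet of $K$ symbols in $[0,L]$ has $r\ge\exp(-CK^2/L^2)$.*

Alphabets in $[0,L]$ have $e^I=O(L)$. So, after adjusting constants, the best tolerance $r_\star$ of $K$ symbols in a long interval obeys
$$\log\frac1{r_\star}\;\begin{cases}\le 2\log L, & K\le cL^{4/3},\\[2pt] \asymp K^2/L^2, & CL^{4/3}\le K\le cL^2.\end{cases} \tag{2}$$
Near $L^{4/3}$, multiplying $K$ by a constant raises the number of digits of accuracy from $O(\log L)$ to order $L^{2/3}$.

Section 3 proves the three parts in turn, and Section 4 draws some consequences, including the slopes that can replace $3/4$. Appendix A proves the determinant inequality behind part (b). We first describe what was known.

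## 2 Prior Work

Smith [1] proved that the optimal input on an interval is discrete. The exponent $4/3$ was seen numerically by Mattingly, Transtrum, Abbott and Machta [3], and explained heuristically in [2]. Dytso, Yagli, Poor and Shamai [4] proved $K=O(L^2)$ by counting zeros, and the first sentence of (b) is an adaptation of their method. Wang, Barletta and Dytso [5] gave a lower bound of order $L\sqrt{\log L}$, which Firdaus, Barletta and Dytso [6] raised to $L^{4/3}$. The interval has now been settled by Fan, Zou, Gao and Wang [7] and independently by Li [8], who proved
$$K\sim\frac3{4\pi}\Big(\frac{3\pi}2\Big)^{1/3}\Big(\frac L2\Big)^{4/3}.$$

The proofs of this formula use the freedom of the symbols to move, which gives two equations at each interior symbol and an inequality between symbols. A fixed full alphabet supplies only one equation per symbol.

Kashyap and Krishnapur [9] showed that a Gaussian mixture with means in $[0,L]$ can have order $L^2$ modes, but their mixtures need not satisfy any optimality condition. Barletta and Dytso [10] studied a different kind of accuracy, asking how few symbols suffice to come close to capacity. We know of no earlier study of the tolerance.

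There is also a parallel in numerical analysis. Fullness is a nonlinear version of the positivity of kernel quadrature weights [11], and the instability in (b) resembles the Runge phenomenon for Gaussian interpolation [12].

Several of our tools are borrowed. The bounds on the output density in Lemma 1 come from [5, 6]. Weighted energy estimates and band-limited test functions are used for the interval in [6, 7]. The construction for (c) adapts Gaussian quadrature for Chebyshev systems [13, 14] to a nonlinear equation.

## 3 Derivation

From here on, $c$ and $C$ denote positive absolute constants that may change from line to line. Let $\varphi$ be the standard normal density and $\varphi_\theta=\varphi(\cdot-\theta)$. To a nonzero positive measure $\mu$ with bounded mass on unit intervals we attach
$$f=\varphi*\mu,\qquad v=\log f,\qquad u=\varphi*v,\qquad \nu=\mu-d\theta .$$
Decorations on $\mu$ carry over to these objects. The function $u$ is entire, and $v''\ge-1$.

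Given an alphabet with optimal prior $p_\star$, put $Z=\sqrt{2\pi e}\,e^I$ and $\mu=Zp_\star$. The relative entropy of $\varphi_\theta$ from the output density is then $I-u(\theta)$, so the Kuhn–Tucker conditions read
$$u\ge0\ \text{ on }\Theta,\qquad u=0\ \text{ on }\operatorname{supp}\mu. \tag{3}$$
They characterize $\mu$ among measures on $\Theta$, and we call it the *optimal measure*.

**Lemma 1.** *For the optimal measure, $v\le1$ and $\sqrt{2(1-v)}$ is 1-Lipschitz. With $d=\operatorname{dist}(y,\Theta)$,*
$$v(y)\ge-\tfrac12(d+3)^2,\qquad u(y)\ge-\sqrt2\,d-\tfrac12d^2,\qquad |u(y+it)|\le C(1+d^2)e^{t^2/2}.$$
*Unit intervals have mass at most $C$. A subset of $\Theta$ with gaps at least $1$ has at most $CZ$ points.*

*Proof.* At a global maximum $y_0$ of $f$ we have $f''\le0$, so some atom $\theta$ lies within $1$ of $y_0$. Since $v(y)\ge v(y_0)-(y-y_0)^2/2$, we get $0=u(\theta)\ge v(y_0)-1$. This proves $v\le1$, and hence the bound on masses.

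Next, $1\ge v(y+v'(y))\ge v(y)+v'(y)^2/2$, so $G=\sqrt{2(1-v)}$ is 1-Lipschitz. For $\theta\in\Theta$ we have $\mathbb E\,G(\theta+\xi)^2=2-2u(\theta)\le2$. Thus $G(y)\le d+3$ and $\mathbb E\,G(y+\xi)^2\le(\sqrt2+d)^2$, which give the two lower bounds. The complex bound follows from
$$|u(y+it)|\le e^{t^2/2}(\varphi*|v|)(y). \tag{4}$$
Finally, Jensen's inequality gives $\varphi*f\ge e^u\ge1$ on $\Theta$. Sum this over the separated subset and use $\int f=Z$. ∎

In particular $Z\le CK$, and $Z\le C(1+L)$ when $\Theta\subset[0,L]$.

### Slowly varying spacing

For (a) we use the cube-root density of [2], with a small coefficient. Let
$$q(\theta)=\Big(\varepsilon\,\frac{\theta(L-\theta)}L\Big)^{1/3},\qquad \Phi(\theta)=\int_0^\theta q,$$
and let the *nodes* $\vartheta_j$ be the points of $(0,L)$ where $\Phi\in2\pi\mathbb Z$.

**Proposition 2.** *If $\varepsilon$ is sufficiently small and $L\ge1/\varepsilon$, every alphabet $\{\theta_j\}$ with $|\theta_j-\vartheta_j|\le L^{-2}$ is full.*

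*Proof.* The symbols are distinct, since the nodes are at least $L^{-1/3}$ apart. Let $\mu$ be the optimal measure. We will fix a small absolute constant $\kappa$, and then take $\varepsilon$ small and $Q_0$ large, with $Q_0$ independent of $\varepsilon$.

Consider first a node at which $q=Q\ge Q_0$. Translate and relabel so that it is $\vartheta_0=0$, and note that $L^{-2}\le Q^{-6}$. The ends of the interval are at least $Q^3/\varepsilon$ away. On the disc $|z|\le20Q^3/\kappa$ we have $|(q^3)'|\le2\varepsilon$, so $q$ is analytic there, with $|q-Q|\le Q/100$ and $|q'|\le\varepsilon/Q^2$.

Let $W$ be the interval whose ends are the points nearest $\pm10Q^3/\kappa$ at which $\Phi$ is an odd multiple of $\pi$. For nodes in $W$, Taylor's formula for $\Phi^{-1}$ gives
$$\Big|\theta_{i+k}-\vartheta_i-\frac{2\pi k}{q(\vartheta_i)}\Big|\le C\eta_k,\qquad \eta_k=\varepsilon k^2Q^{-5}+Q^{-6}. \tag{5}$$
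We will twice use the sum
$$\sum_k\frac{Q\,\eta_k}{1+|k|}\,e^{-k^2/Q^4}\le C(\varepsilon+Q^{-3}). \tag{6}$$

Put $s=\kappa/Q$ and
$$\chi(y)=\operatorname{sech}(sy),\qquad \|g\|_\chi^2=\int\chi g^2,\qquad \mathcal E=\|v\|_\chi+e^{-Q^2}.$$
Call a term *negligible* if it is $O(e^{-Q^2}\mathcal E)$. By Lemma 1, the functions $v,u,u'$ are $O(1+y^2)$. Their $\chi$-weighted contributions from outside the middle half of $W$ are therefore negligible. The first three steps prove
$$\mathcal E\le CQ^{-2}e^{-Q^2/8}. \tag{7}$$

*Step 1: energy.* Let $w=f-1$, $H=\chi^{-1}\varphi*(\chi\nu)$ and $G_\pm=e^{\pm sy/2}\varphi*(\chi\nu)$. Writing $\nu=\cosh(s\theta)\chi\nu$ and completing squares gives
$$w(y)-H(y)=\tfrac12\sum_\pm e^{\pm sy/2}\big[G_\pm(y\pm s)-G_\pm(y)\big].$$
Each $G_\pm$ is $\varphi$ convolved with a measure of total variation $O(Q)$. Splitting its Fourier transform at frequency $2Q$, the bracket has $L^2$ norm at most $2\kappa\|G_\pm\|_2+O(e^{-Q^2})$. Since $\chi e^{\pm sy}\le2$, we obtain
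$$\|w-H\|_\chi\le4\kappa\|H\|_\chi+O(e^{-Q^2}).$$

By (3), $-\int\chi u=\int\chi u\,d\nu=\int\chi vH$. Lemma 1 gives $|w|\le e|v|$ everywhere and $vw\ge cv^2$ on $W$, with $c$ independent of $\kappa$. For small $\kappa$ it follows that
$$c\,\mathcal E^2\le-\int\chi u+\text{negligible}. \tag{8}$$

*Step 2: quadrature.* Integrate $\chi u/(e^{i\Phi}-1)$ around the rectangle $W+i[-Q,Q]$. The residues give $\sum_Wa_j\chi(\vartheta_j)u(\vartheta_j)$, where $a_j=2\pi/q(\vartheta_j)$. On the upper half of the contour write
$$\frac1{e^{i\Phi}-1}=-1+\frac{e^{i\Phi}}{e^{i\Phi}-1}.$$
The term $-1$ contributes $\int_W\chi u$. On both horizontal sides the remaining fraction is $O(e^{-0.9Q^2})$, so by (4) these sides contribute $O(e^{-Q^2/4}\mathcal E)$. On the vertical sides $\operatorname{Re}\Phi$ varies by $O(\varepsilon)$, so the fraction is bounded and the contribution is negligible.

Define
$$\mathcal S=\sum_Wa_j\chi(\vartheta_j)u(\theta_j),\qquad D=\sup_{\mathbb R}\chi|u'|.$$
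Every term of $\mathcal S$ is nonnegative, by (3). As $\sum_W a_j\le CQ^3$, we have shown
$$\int\chi u\ge\mathcal S-CQ^{-3}D-Ce^{-Q^2/4}\mathcal E. \tag{9}$$

*Step 3: sampling.* Take $t$ in the middle half of $W$, with nearest node $\vartheta_i$. Put $p=q(\vartheta_i)$ and $y_k=\vartheta_i+2\pi k/p$. For $g(y)=u(y)e^{-(y-t)^2/2Q^2}$, a Gaussian integral gives
$$|\hat g(\omega)|\le V\exp\Big(-\frac{Q^2\omega^2}{2(Q^2+1)}\Big),\qquad V=\int|v(y)|e^{-(y-t)^2/(2Q^2+2)}dy\le C\sqrt{\frac Q{\chi(t)}}\;\mathcal E.$$
By Poisson summation, the derivative of $\sum_kg(y_k)\operatorname{sinc}(p(y-y_k)/2)$ differs from $g'$ by at most $C\int_{|\omega|>p/2}|\omega\hat g|$. Here $\operatorname{sinc}x=(\sin x)/x$. Hence
$$|u'(t)|\le C\sum_k\frac Q{1+|k|}e^{-(y_k-t)^2/2Q^2}|u(y_k)|+Ce^{-p^2/8}V.$$

Multiply by $\chi(t)$. Since $|p^2-Q^2|\le3\varepsilon|t|/Q$, the last term becomes at most $CQe^{-Q^2/8}\mathcal E$. Terms with $|y_k-t|>3Q^2$ are negligible. For the others, (3) and (5) give
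$$|u(y_k)|\le u(\theta_{i+k})+C\eta_kD/\chi(y_k),$$
while $\chi(t)e^{-(y_k-t)^2/2Q^2}\le C\chi(y_k)e^{-k^2/Q^4}$. By (6), the terms containing $D$ total at most $D/2$. Taking the supremum over $t$ yields
$$D\le CQ^2\mathcal S+CQe^{-Q^2/8}\mathcal E.$$
Insert this into (9). The coefficient of $\mathcal S$ stays positive, so (8) gives (7).

*Step 4: weights.* For $|\omega|\le Q/2$, completing the square shows that $e^{i\omega\theta-\theta^2/2Q^2}=(\varphi*h)(\theta)$ with $|h(y)|\le Ce^{Q^2/8-y^2/2Q^2}$. So (7) gives
$$\Big|\int e^{i\omega\theta-\theta^2/2Q^2}d\nu\Big|=\Big|\int hw\Big|\le CQ^{-3/2}.$$
Averaging over $\omega$ with the triangular density gives the nonnegative test function $\operatorname{sinc}^2(Q\theta/4)e^{-\theta^2/2Q^2}$, and shows that $\mu\{\theta_0\}\le C/Q$. This applies at every node with $q\ge Q_0$. So if $Q\ge2Q_0$, all symbols in $W$ have mass at most $C/Q$.

Averaging uniformly instead gives $\psi(\theta)=\operatorname{sinc}(Q\theta/2)e^{-\theta^2/2Q^2}$, whose integral exceeds $6/Q$. By (5) and (6), the sum of $|\psi(\theta_k)|$ over the other symbols in $W$ is at most $C(\varepsilon+Q^{-3})$. Therefore
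$$\mu\{\theta_0\}\,\psi(\theta_0)\ge(6-C\varepsilon-CQ^{-1/2})/Q>0.$$
Every symbol with $q\ge2Q_0$ is used.

*Step 5: the ends.* Suppose that along a sequence $\varepsilon\to0$ some symbol with $q<2Q_0$ is unused. Center on it and pass to a subsequence. Since $|(q^3)'|\le\varepsilon$ on $[0,L]$, the alphabets converge locally to a lattice or to $\{0\}$. By Lemma 1 and dominated convergence, the optimal measures converge to some $\mu$ satisfying (3) on the limit set, with $\mu\{0\}=0$. The set $\{0\}$ is ruled out by $f(0)\ge c$.

On a lattice, $v$ is bounded. Let $\tilde\mu$ have equal masses, chosen so that $\tilde u=0$ on the lattice. Then $(u-\tilde u)(\mu-\tilde\mu)\le0$ at every lattice point. Now take $\chi=e^{-s|y|}$ with any $0<s<1$. Commuting $\chi$ through the convolution makes a pointwise error $O(s\chi)$, so
$$0\ge\int(v-\tilde v)\,\varphi*\big(\chi(\mu-\tilde\mu)\big)\ge c'\!\int\chi(f-\tilde f)^2-C's\!\int\chi|f-\tilde f|,$$
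with $c',C'>0$ depending only on the lattice. Cauchy–Schwarz gives $\int\chi(f-\tilde f)^2=O(s)$. Letting $s\to0$ gives $\mu=\tilde\mu$, contradicting $\mu\{0\}=0$. ∎

Fix such an $\varepsilon$. As the length runs from $1/\varepsilon$ to $L$, the number of nodes takes every value from a constant $K_0$ to $cL^{4/3}$. The finitely many $K<K_0$ are covered, for large $L$, by Proposition 8 below. This proves (a).

### Moving one symbol

The idea for (b) is that a crowded group of symbols makes $u$ extremely small nearby. If the other symbols can be moved safely, this smallness spreads along the line, and the alphabet must extend as far as it spreads.

**Lemma 3.** *A full alphabet has $K\le CZ^2$. For each $B\ge1$ there is $c_B\in(0,1]$, depending only on $B$, such that with $\ell=c_BK/Z$, some interval of length $\ell/2$ contains at least $2B\ell^2$ symbols.*

*Proof.* By the mass bound, $u\le\log(\varphi*f)\le-1$ at distance at least $R_0$ from $\Theta$, for an absolute $R_0\ge1$. The components $J$ of the $R_0$-neighborhood of $\Theta$ have total length at most $CZ$, by Lemma 1. Jensen's formula on the disc of radius $2|J|$ about an end of $J$ shows that $u$ has at most $C|J|^2$ zeros in $J$. So $K\le CZ^2$.

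Components shorter than $\ell$ hold at most $C\ell Z\le K/2$ symbols when $c_B$ is small. The rest are covered by $CZ/\ell$ intervals of length $\ell/2$. One of these contains at least $cK\ell/Z=(c/c_B)\ell^2$ symbols. ∎

Call a real point *flat* if $|u|\le e^{-\ell^2}$ on the complex disc of radius $\ell$ about it.

**Lemma 4.** *There is an absolute $M$ such that, for large $\ell$, the optimal measure has mass at least $c/\ell$ within $M/\ell$ of every flat point.*

*Proof.* Let the point be $0$, and put $U=\varphi*(f-1)=\varphi*\varphi*\nu$. Parseval's identity for Hermite polynomials reads
$$\int(f-1)v\,\varphi=\sum_k\frac{U^{(k)}(0)}{\sqrt{k!}}\,\frac{u^{(k)}(0)}{\sqrt{k!}}.$$
Since $|U(z)|\le Ce^{(\operatorname{Im}z)^2/4}$, Cauchy's estimate at radius $\sqrt{2k}$ bounds the first factor by $Ce^{-k/4}$. For $k\le\ell^2$, flatness bounds the second by $e^{-\ell^2}$. For all $k$ the second is at most $(\int v^2\varphi)^{1/2}\le C$, by $u(0)\ge-1$ and the Lipschitz bound of Lemma 1.

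As $(f-1)v\ge(f-1)^2/e$, we get $\int|f-1|\varphi\le Ce^{-\ell^2/8}$. For $|\omega|\le\ell/4$ it follows that
$$\Big|\int e^{i\omega\theta-\theta^2/4}d\nu\Big|=\sqrt{4\pi}\,e^{-\omega^2}|U(2i\omega)|\le Ce^{\omega^2-\ell^2/8}\le Ce^{-\ell^2/16}.$$

We finish with the test function of [7, Lemma 3.1]. Fix a nonzero real Schwartz function $g$ with spectrum in $[-\frac18,\frac18]$. Choose $M$ so that $\beta(x)=(1-x^2/M^2)g(x)^2$ has positive integral. Fourier inversion gives $\int\beta(\ell\theta)e^{-\theta^2/4}d\mu\ge c/\ell$. The integrand is bounded, and is nonpositive for $|\theta|>M/\ell$. ∎

The next lemma links a distant symbol to the crowded group. It rests on an inequality proved in Appendix A. Let $F>0$ be smooth with $(\log F)''\ge-1$, and let $\mathcal H=L^2(dy/F)$. For an increasing tuple $a$, write $\varphi_a=\varphi_{a_1}\wedge\dots\wedge\varphi_{a_n}$, so that $\langle\varphi_a,\varphi_b\rangle=\det\langle\varphi_{a_i},\varphi_{b_j}\rangle_{\mathcal H}$. Then
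$$\langle\varphi_a,\varphi_b\rangle\ge e^{-|a-b|^2/2}\,\|\varphi_a\|\,\|\varphi_b\|, \tag{10}$$
where $|a-b|$ is the Euclidean distance.

**Lemma 5.** *Let $B$ be a large constant, $\ell\ge1$ and $N=\lceil B\ell^2\rceil$. Let $\Theta$ be full, with at least $N+2$ symbols in $[0,\ell]$. Suppose it meets every subinterval of $[0,T]$ of length $h$, where $h\le1$. Move one symbol $\theta\in(\ell,T]$ to $t\in(\ell,T]\setminus\Theta$, and suppose the new alphabet is full, with optimal measure $\tilde\mu$. Then*
$$\tilde\mu\{t\}\,|u(t)|\le C\sqrt K\,e^{2hT-N}.$$

*Proof.* Take the logarithmic mean $F=\int_0^1f^s\tilde f^{1-s}ds$, so that $\tilde f-f=F(\tilde v-v)$. The function $e^{y^2/2}F$ is a mixture of log-convex functions, so $(\log F)''\ge-1$.

Let $a$ list $\Theta\setminus\{\theta\}$. Both $u$ and $\tilde u$ vanish there, so $\tilde f-f$ is orthogonal in $\mathcal H$ to every $\varphi_{a_i}$. Choose two symbols $\alpha_1,\alpha_2\in[0,\ell]$, put $S=\Theta\setminus\{\alpha_1,\alpha_2\}$, and let $b$ list $S\cup\{t\}$. Write $P(x)$ for the distance in $\mathcal H$ from $\varphi_x$ to the span of $\{\varphi_s:s\in S\}$.

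The vector $(\tilde f-f)\wedge\varphi_S$ is orthogonal to $\varphi_a$. Only the atoms at $t,\alpha_1,\alpha_2$ contribute to it, and $\|\varphi_x\wedge\varphi_S\|=P(x)\|\varphi_S\|$. Applying (10) to the first contribution and Cauchy–Schwarz to the other two gives
$$\tilde\mu\{t\}\,P(t)\,e^{-|a-b|^2/2}\le C\big(P(\alpha_1)+P(\alpha_2)\big). \tag{11}$$
Three estimates complete the proof.

First, $a$ and $b$ are each obtained from $\Theta\cup\{t\}$ by deleting two points of $[0,T]$. They agree outside this interval, corresponding entries are at most two gaps apart, and each gap is crossed at most twice. So $|a-b|^2\le4hT$.

Second, $u(x)=\langle\varphi_x,vF\rangle_{\mathcal H}$ vanishes on $S$, and $\|vF\|_{\mathcal H}^2\le\int v^2(f+\tilde f)\le CK$. So $|u(t)|\le C\sqrt K\,P(t)$.

Third, for $x\in[0,\ell]$, Lemma 1 gives $\varphi_x(y)/F(y)\le e^{4\ell|y-x|+8\ell^2}$. The hypercontractive bound $(\mathbb E\,\mathrm{He}_N(\xi)^4)^{1/2}\le3^NN!$ for Hermite polynomials then gives $\|\partial_x^N\varphi_x\|_{\mathcal H}^2\le3^NN!\,e^{C\ell^2}$. Polynomial interpolation of $x\mapsto\varphi_x$ at $N$ points of $S\cap[0,\ell]$ therefore yields
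$$P(\alpha_j)\le\frac{\ell^N}{N!}\sqrt{3^NN!}\;e^{C\ell^2}\le\Big(\frac{3e\ell^2}N\Big)^{N/2}e^{C\ell^2}\le e^{-N}.$$
Insert these estimates into (11). ∎

*Proof of (b).* Lemma 3 gives the first assertion. For the second, fix a large $B$; the constants $c,C,M$ below do not depend on it. Let $\Theta^0$ be full, with $K\ge C_*Z^{4/3}$, and put $\ell=c_BK/Z$. If $C_*$ is large in terms of $B$, then $\ell$ is large and $K^{1/4}\le\ell\le K$. Suppose that the tolerance exceeds $r=e^{-\ell^2}$.

*Choosing the alphabet.* Move the symbols independently and uniformly within distance $r$. The resulting alphabet is always full, and its masses depend continuously on the positions, by uniqueness. Call a symbol *heavy* if its mass is at least $K^{-3}$. Let $E_i$ be the set of allowed positions at which symbol $i$ is heavy, the others being held fixed.

By Fubini's theorem, the event that $i$ is heavy while $|E_i|<r/K$ has probability at most $1/(2K)$. So we can fix an outcome $\Theta$ in which every heavy symbol has $|E_i|\ge r/K$. From now on $u$ refers to $\Theta$. After a translation, Lemma 3 puts at least $N+2$ of its symbols in $[0,\ell]$.

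*Starting the induction.* We have $|u|\le e^{C\ell^2}$ on $|z|\le10\ell$. Dividing out $N$ Blaschke factors gives $|u|\le2^{-N}e^{C\ell^2}\le e^{-\ell^2}$ on $|z|\le3\ell$. So all points of $[0,2\ell]$ are flat.

*The inductive step.* Suppose all points of $[0,T]$ are flat, where $2\ell\le T\le\ell^3$. By Lemma 4, each has a heavy symbol within $M/\ell$. Select $m\asymp\ell^2$ heavy symbols in $[T-\ell/2,T-1]$, at least $2M/\ell$ apart. On each of their sets $E_i$, Lemma 5 with $h=2M/\ell$ gives
$$|u|\le CK^{7/2}e^{4M\ell^2-N}\le e^{-N/2}.$$

Rescale to the variable $z=(y-T)/\ell$, and let $\sigma$ be the average of the uniform distributions on these $m$ sets. The sets are now $c/m$ apart, and each has measure at least $r/(K\ell)$. For every complex $z_0$, treating the nearest two sets separately gives
$$\int\log\frac1{|z-z_0|}\,d\sigma(z)\le C+\frac Cm\log\frac{K\ell}r\le C. \tag{12}$$

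Let $G(z)=e^{-C\ell^2}u(T+\ell z)$, with $C$ chosen so that $|G|\le1$ on $|z|\le10$. We claim that
$$-\log|G(z)|\ge c\int-\log|G|\,d\sigma\qquad(|z|\le2).$$
By the Poisson–Jensen formula, $-\log|G|$ is a nonnegative harmonic function plus one Green function for each zero. Harnack's inequality proves the claim for the harmonic part, and for zeros of modulus at least $3$. Each remaining Green function is at least $c$ on $|z|\le2$, and has $\sigma$-integral at most $C$ by (12). This proves the claim.

Thus $|u|\le e^{C\ell^2-cN}\le e^{-\ell^2}$ within $2\ell$ of $T$, provided $B$ is large. All points of $[T,T+\ell]$ are flat.

*The contradiction.* By induction all of $[0,\ell^3]$ is flat. By Lemma 4, $\Theta^0$ has at least $c\ell^3$ symbols with gaps at least $1$. Lemma 1 then gives $\ell^3\le CZ$, that is, $K^3\le Cc_B^{-3}Z^4$. This is false for large $C_*$. So the tolerance is at most $e^{-\ell^2}$, which proves (b). ∎

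### Rapidly varying spacing

For (c) we build a short, dense block and then repeat it. We use two standard facts [13]. If a nonzero signed measure of polynomial growth has at most $m$ sign changes, its convolution with $\varphi$ has at most $m$ real zeros, counted with multiplicity. Also, a nonzero real exponential polynomial $\sum_jp_j(y)e^{z_jy}$ has fewer than $\sum_j(1+\deg p_j)$ real zeros, again with multiplicity.

Since $v-\tilde v$ has the sign of $f-\tilde f$, applying the first fact twice gives
$$\#\{\text{real zeros of }u-\tilde u\}\le\#\{\text{sign changes of }\mu-\tilde\mu\}\qquad(\mu\ne\tilde\mu). \tag{13}$$
Lebesgue measure has $\tilde u=0$, so a measure with $n$ atoms gives $u$ at most $2n$ real zeros.

**Lemma 6.** *For every $n\ge1$ there is a full alphabet of $n$ symbols whose function $u$ has $2n$ real zeros, all in $[-C\sqrt n,C\sqrt n]$.*

*Proof. Prescribing the zeros.* Call $z\in\mathbb R^{2n}$ *solvable* if some measure $\mu_z$ with exactly $n$ atoms has $u$ vanishing at the entries of $z$, with multiplicity. By (13), $\mu_z$ is unique. We show that every $z$ is solvable.

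Some are: if $n$ atoms of mass $5>\sqrt{2\pi e}$ are far apart, then $u$ is positive at each, and negative midway between them and at infinity.

The solvable set is open. Write the equations as $2n$ divided differences of $u$. A nonzero variation of the masses and positions changes $f$ by $\delta f=\varphi(y)\sum_j(\alpha_j+\beta_jy)e^{\theta_jy}$, which has fewer than $2n$ zeros. So does $\delta u=\varphi*(\delta f/f)$. The Jacobian is therefore invertible, and $\mu_z$ depends smoothly on $z$.

The atoms increase with each entry of $z$. To see this, raise one entry from $s$ to $\tilde s$, with both tuples solvable. Let $p$ be the monic polynomial whose roots are the other $2n-1$ entries. Then
$$u=-p(y)(y-s)g(y),\qquad \tilde u=-p(y)(y-\tilde s)\tilde g(y),$$
with $g,\tilde g>0$ on $\mathbb R$. By (13), the two sets of atoms strictly interlace, and $(\tilde u-u)/p$ has no real zero. It is positive at $s$, so $\tilde u>u$ near $+\infty$. There $u(y)=-y^2/2+y\max\operatorname{supp}\mu+O(1)$, so the top atom belongs to $\tilde\mu$. By interlacing, every atom has moved up.

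By translation invariance, the nonnegative derivatives $\partial\theta_j/\partial z_k$ sum to $1$ over $k$. Along a half-open segment of solvable points the atoms thus stay bounded. The total mass stays bounded above and below, since $u$ vanishes at a bounded point. A limiting measure at the end of the segment has the required $2n$ zeros, and hence exactly $n$ atoms. So every $z$ is solvable.

*Locating the atoms.* Order the entries as $z_0\ge z_1\ge\cdots$ and the atoms as $\theta_0(z)>\theta_1(z)>\cdots$. Suppose another positive measure has $u$ vanishing at $z$. By (13), it charges each of the $n+1$ open intervals cut out by the atoms of $\mu_z$. Applying this after deleting the two largest entries of $z$, and repeating, gives
$$\theta_j(z)\le\theta_0(z_{2j},\dots,z_{2n-1}). \tag{14}$$

We compare with the positive measure
$$\bar\mu=5\delta_0+\big(1+\cos(\theta^2/4)\big)\mathbf 1_{\theta<0}\,d\theta .$$
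Gaussian smoothing with variance $t$ takes $e^{i\theta^2/4}$ to $(1-it/2)^{-1/2}e^{iy^2/(4-2it)}$, which is $O(e^{-y^2/10})$ at $t=1$. So $\bar v=\varphi*\cos(\theta^2/4)+O(e^{-y^2/5})$ for $y\le0$, while $\bar v=O(1+y^2)$ for $y>0$. Smoothing again gives
$$\bar u(y)=2^{-1/4}e^{-y^2/8}\cos\frac{y^2+\pi}8+O(e^{-y^2/7})\qquad(y\le0).$$
Also $\bar u(0)>0$ and $\bar u(+\infty)=-\infty$. Hence $\bar u$ has zeros $\bar z_0>\bar z_1>\cdots$ with $\bar z_m\ge-C_0\sqrt m$ for all $m\ge0$.

As $\bar\mu$ has no mass above $0$, the top atom for any even initial segment of $\bar z$ is at most $0$. Monotonicity, translation and (14) now give
$$\theta_j(z)\le\max_{m\ge0}\big(z_{2j+m}+C_0\sqrt m\big). \tag{15}$$

*Making the atoms zeros.* Put $b_i=\sqrt2\,C_0(\sqrt{2n}-\sqrt i)$. Consider the compact convex set of tuples $x_0\ge\dots\ge x_{n-1}$ with $x_j\le b_j$ and $x_{n-1-j}\ge-b_j$. Given $x$, let $z$ consist of $x$ and $n$ copies of $0$, and map $x$ to $\theta(z)$.

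We have $z_i\le b_i$ for all $i$. Since $\sqrt j+\sqrt{m/2}\le\sqrt{2j+m}$, inequality (15) gives $\theta_j(z)\le b_j$. Reflection gives the lower bounds. By Brouwer's theorem the map has a fixed point. There $u$ vanishes at every atom, so the atoms form a full alphabet by (3). ∎

**Lemma 7.** *Let $\mu$ be the measure of Lemma 6, and let $R\ge C_1\sqrt n$, with $C_1$ a large constant. Every positive measure $\tilde\mu$ supported on fewer than $n$ points has $\|f-\tilde f\|_1\ge e^{-CR^2}$.*

*Proof.* The function $\tilde f-1$ has $k\le2n-2$ sign changes. Take $k+1$ zeros $z_j$ of $u$ and the span of the $\varphi_{z_j}$, using derivatives for repeated zeros. It contains some $g\ne0$ vanishing at those $k$ sign changes. These are its only zeros and they are simple, so we may assume $g(\tilde f-1)\ge0$. Also $\int gv=0$.

Let $\gamma=v/(f-1)$, so that $0<\gamma\le1+|v|$. Then $\int|g|\gamma|\tilde f-1|=\int g\gamma(\tilde f-f)$, and hence
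$$\int|gv|\le2\sup\big[|g|(1+|v|)\big]\,\|f-\tilde f\|_1. \tag{16}$$

The Turán–Nazarov inequality [15] states that a sum $p$ of $m$ exponentials with exponents in $[-R,R]$ satisfies
$$\sup_J|p|\le e^{R|J|}\big(C|J|/|E|\big)^{m-1}\sup_E|p|$$
for any interval $J$ and any $E\subset J$ of positive measure. Repeated exponents are included by taking limits.

Normalize $p=g/\varphi$ by $\int_{2R}^{3R}|p|=1$. Then $|p|\le2/R$ on half of that interval, so $|p(y)|\le e^{CR(R+|y|)}$ for all $y$. The supremum in (16) is therefore at most $e^{CR^2}$. Since $v\le-1$ on $[2R,3R]$, the left side is at least $\varphi(3R)$. ∎

**Proposition 8.** *For positive integers $K$ and $n\ge\log K$, there is a full alphabet of $K$ symbols with diameter at most $C(K/\sqrt n+\sqrt n)$ and tolerance at least $e^{-Cn}$.*

*Proof.* Put $R=C_1\sqrt n$, and let $B$ be a large constant. Take $\lceil K/n\rceil$ measures $\mu_j$ from Lemma 6, each with at most $n$ atoms and with $K$ atoms in all. Translate them so that consecutive centers are $BR$ apart. Let $\mu=\sum_j\mu_j$ and $\delta=e^{-BR^2}$.

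Clearly $u\ge u_j$. Within $BR/4$ of the $j$th center, Lemma 1 gives $f/f_j\le1+e^{-cB^2R^2}$. Beyond that distance, $\log(f/f_j)\le C+|v_j|$ grows at most quadratically. Integrating against a Gaussian shows that $u\le\delta$ at the atoms of $\mu_j$, for large $B$.

Move each symbol by at most $\delta$, and let $\tilde\mu$ be the optimal measure on the resulting set. By Lemma 1, $\tilde u\ge-C\delta$ at the old positions, and $u\ge u_j\ge-C\delta$ at the new positions in block $j$. Thus
$$\int(\tilde f-f)(\tilde v-v)=\int u\,d\mu-\int u\,d\tilde\mu-\int\tilde u\,d\mu\le CK\delta .$$
Since $(\tilde f-f)^2\le(\tilde f+f)(\tilde f-f)(\tilde v-v)$, Cauchy–Schwarz gives $\|\tilde f-f\|_1\le CK\sqrt\delta$.

Each atom sends all but a fraction $\delta$ of its output within $BR/2$ of its own center. So the part $\tilde\mu_j$ of $\tilde\mu$ in block $j$ also satisfies $\|\tilde f_j-f_j\|_1\le CK\sqrt\delta$. As $K\le e^n$, this is below the bound of Lemma 7 for large $B$. Every block therefore keeps all its atoms, distinct and of positive mass. ∎

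To obtain (c), take $n=\lceil(C_2K/L)^2\rceil$ with $C_2$ large. For large $L$ and $L^{4/3}\le K\le cL^2$, we have $n\ge\log K$ and the diameter is at most $L$. This completes the proof of the theorem.

## 4 Extensions

The theorem gives (1) a meaning that does not involve an interval. If $K\ge Ce^{4I/3}$, then $K^2e^{-2I}\ge\sqrt K$. So by (b), every sequence of full alphabets with $K\to\infty$ and $r\ge e^{-o(\sqrt K)}$ obeys
$$I\ge\tfrac34\log K-O(1). \tag{17}$$
The alphabets of (a) with $K\asymp L^{4/3}$ attain this bound, with tolerance at least $cK^{-3/2}$.

Smaller slopes occur, at a cost we can state. The alphabets of (c) have $e^I\asymp L$. Only the lower bound needs checking: it is immediate if $K<Ce^{4I/3}$, and otherwise follows by comparing the tolerances in (b) and (c). Taking $K\asymp L^{1/\zeta}$ gives, for each $\frac12\le\zeta<\frac34$, full alphabets with
$$I=\zeta\log K+O(1),\qquad \log(1/r)\asymp K^{2-2\zeta}. \tag{18}$$
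By (b), this order of $\log(1/r)$ cannot be reduced, and no slope below $\frac12$ is possible. In particular, forbidding most of the inputs in $[0,L]$ can raise the optimal number of symbols from order $L^{4/3}$ to order $L^2$.

### Constant spacing

The variation of the spacing in these constructions is necessary. Jensen's formula, used as in Lemma 3, shows that a full alphabet has at most $C$ symbols within unit distance of either extreme symbol. An equally spaced full alphabet in $[0,L]$ therefore has $K\le C(1+L)$.

### More dimensions

The theorem cannot carry over unchanged to the plane. With isotropic Gaussian noise, the regular $K$-gon on the unit circle is full for every $K$, by symmetry and uniqueness, while its capacity stays bounded. So there is no bound on $K$ in terms of $I$ alone. We do not know whether (17) holds in higher dimensions for alphabets of polynomial tolerance.

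## 5 Conclusion

The exponent found in [2] by optimizing positions also governs how accurately fixed positions must be specified. The proof of (b) shows why. At density $\rho$, a crowded group of symbols makes $u$ as small as $e^{-c\rho^2}$. By (10), carrying this constraint a distance $T$ loses only a factor $e^{CT/\rho}$. A robust alphabet must therefore continue for a distance of order $\rho^3$, which forces $\rho\lesssim L^{1/3}$.

Some questions remain open. We have located the transition only up to a constant factor in $K$, and we do not claim that $L^{-2}$ is the best tolerance below it. Above it, we show that some tiny displacement loses at least one symbol, but not how many a typical displacement loses. It would be interesting to know whether a random displacement brings the count all the way down to $O(L^{4/3})$.

## A Karlin and McGregor

Here we prove (10). Let $\mathcal W=\{y_1<\dots<y_n\}$, and for $a,y\in\mathcal W$ put $k(a,y)=\det\varphi(y_j-a_i)>0$. Andréief's identity gives
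$$\Delta(a,b):=\langle\varphi_a,\varphi_b\rangle=\int_{\mathcal W}\frac{k(a,y)\,k(b,y)}{\prod_jF(y_j)}\,dy .$$
The hypothesis on $F$ implies $\log F\ge-y^2/2-O(1+|y|)$. So the integral converges and may be differentiated. We need two properties of $k$.

First, $k(a,y)e^{|y|^2/2}$ is log-concave in $y$. By Karlin and McGregor [16], the ratio $k(a,y)/\prod_i\varphi(y_i-a_i)$ is the probability that a Brownian bridge from $a$ to $y$ stays in $\mathcal W$. This event is convex jointly in $y$ and the centered bridge. Prékopa's theorem [17], that marginals of log-concave functions are log-concave, gives the claim on a finite set of times. Refining the set of times gives it in general.

Second, the matrix $M_{ij}=\partial_{a_i}\partial_{y_j}\log k$ is doubly stochastic. To compute it we may replace $k$ by $E=\det e^{a_iy_j}$. Translation gives $\sum_i\partial_{a_i}\log E=\sum_jy_j$, and likewise with $a$ and $y$ exchanged, so all row and column sums are $1$. The Desnanot–Jacobi identity gives $M_{ij}=E^+E^-/E^2$. Here $E^-$ omits row $i$ and column $j$, while $E^+$ inserts their derivatives immediately after them. Both are nonnegative by the total positivity of $e^{ay}$.

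A doubly stochastic matrix has operator norm at most $1$. With $d=b-a$ and $a(s)=a+sd$, the function
$$g_s(y)=d\cdot\nabla_a\log k(a(s),y)$$
is therefore $|d|$-Lipschitz on $\mathcal W$.

Now consider the probability density proportional to $k(a(s),y)\,k(a(t),y)/\prod_jF(y_j)$. By the first property, the Hessian of its logarithm is at most $(-2+1)\,\mathrm{Id}$ on the convex set $\mathcal W$. For such a density the Brascamp–Lieb inequality [18] gives $\operatorname{Var}g\le\mathbb E|\nabla g|^2$. Hence
$$\partial_s\partial_t\log\Delta(a(s),a(t))=\operatorname{Cov}(g_s,g_t)\le|d|^2 .$$
Integrating over the unit square gives $\Delta(a,a)\Delta(b,b)\le e^{|d|^2}\Delta(a,b)^2$, which is (10). ∎
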